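\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Leak}{\mathit{Leak}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Parameter symmetries of compartmental models]{Parameter symmetries of strongly connected \\ linear compartmental models}
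\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetry of a linear compartmental model prevents some of its parameters from being recovered uniquely. Clemens {\em et al.}\ used graph automorphisms in this way to analyze mammillary models. Here, we treat all strongly connected models, with arbitrary leaks and arbitrary nonempty sets of inputs and outputs. We prove that the input-output equations of two such models agree after a $C^1$ diffeomorphism of the nonnegative rates if and only if the models are related by renaming compartments and by two graph operations, swaps and reversals. We then show that these operations are generically the only ambiguity when the rates vary across a population according to a nondegenerate log-normal law. For every covariance matrix and almost every mean vector, the {\em mean} impulse response determines the graph and the law of the rates up to these operations, among all strongly connected models with such populations. One input and one output suffice, even when the model is unidentifiable for a single individual.
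\end{abstract}

\maketitle

\section{Introduction}
Linear compartmental models describe the movement of a drug, tracer, or nutrient among a finite number of pools~\cite{godfrey}. In a typical experiment, a dose is placed in one pool and the amount in one pool is recorded over time. The transfer rates, and often the graph of transfers itself, must be inferred from this record.

Whether noiseless data permit such an inference is the problem of {\em structural identifiability}. A parameter may be determined uniquely, only up to finitely many values, or not even to that extent. Parameters of the second kind are called SLING (``structurally locally identifiable but not globally'')~\cite{sling}. Predicting these properties from the graph is a central goal of the subject~\cite[\S5]{survey}.

Our starting point is the analysis of mammillary (star-shaped) models by Clemens, Martinez, Shiu, Thompson, and Warren~\cite{CMSTW}. Most of their SLING parameters come from the following principle: {\em A parameter that is moved by an automorphism of the model is SLING or unidentifiable.} However, they also find a SLING parameter that every automorphism fixes. This leads to two questions.
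\begin{enumerate}[label=({\bf Q\arabic*})]
\item What symmetries does a model have besides its automorphisms? More generally, when does a smooth change of rates turn the input-output equations of one model into those of another?
\item Is there a natural experiment for which symmetry is the {\em only} obstruction to recovering the parameters?
\end{enumerate}

\begin{figure}[ht]
\[
\begin{array}{lccc}
\text{swap:} & S_0\to S_1\to S_2\to S_0 & \rightsquigarrow & S_0\to S_2\to S_1\to S_0\\[2ex]
\text{reversal:} &
\to v_1 \underset{b}{\overset{a}{\rightleftarrows}} v_2 \underset{d}{\overset{c}{\rightleftarrows}} v_3 \overset{e}{\to}
& \rightsquigarrow &
\to v_1 \underset{d}{\overset{e}{\rightleftarrows}} v_2 \underset{b}{\overset{c}{\rightleftarrows}} v_3 \overset{a}{\to}
\end{array}
\]
\caption{{\bf The two operations.} A swap exchanges two subnetworks in series, each entered at a single compartment. A reversal reflects the parameters along a bidirected path. See Definitions~\ref{def:swap} and~\ref{def:reversal}.}
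\label{fig:summary}
\end{figure}

We answer ({\bf Q1}) for all models in which every compartment is reachable from some input and has a path to every output. This class contains every strongly connected model with at least one input and one output. Two such models are related by a $C^1$ diffeomorphism of their nonnegative rates exactly when they are related by the operations in Figure~\ref{fig:summary} (Theorem~\ref{thm:sym}). For bidirected graphs, neither operation is available except in certain catenary (path-shaped) models. Outside this exception, the automorphisms used in~\cite{CMSTW} therefore give all permutations of the parameters that preserve the equations (Corollary~\ref{cor:bidirected}).

For ({\bf Q2}), we let the rates vary from one individual to the next according to a log-normal law, as is customary in population pharmacokinetics. We assume that the model is strongly connected and that the covariance matrix of the log-rates is positive definite. The only datum is the population's {\em mean} response to a dose, on some interval of time. For a generic population, this determines the graph and the joint law of all rates, up to the same two operations (Theorem~\ref{thm:pop}). In contrast, the response of one individual, with one input and one output, determines at most $2n-1$ parameters of an $n$-compartment model~\cite[Corollary~3.5]{BGMSS}.

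The closest earlier work on ({\bf Q1}) is that of Bortner and Meshkat~\cite{BM}. They introduced {\em permutation indistinguishability} and gave sufficient conditions for it in models built on a directed path (see also~\cite{BGPT}). Special cases of both of our operations appear there. Necessary conditions for indistinguishability go back to Godfrey and Chapman~\cite{GC}, and parameter symmetries of general ODE models are studied in~\cite{BBOB}. To our knowledge, no necessary and sufficient graph condition was known. Regarding ({\bf Q2}), Lavielle and Aarons showed through examples that variation among individuals can restore identifiability~\cite{LA}, and Janz\'en {\em et al.}\ developed methods for testing a given population model~\cite{JJCE}. Those works treat particular models with known structure, and they use the distribution of the observations rather than only its mean.

Our proofs rest on the spanning-forest formula of Bortner {\em et al.}~\cite{BGMSS}. Through this formula, ({\bf Q1}) becomes a reconstruction problem in the spirit of Whitney's $2$-isomorphism theorem~\cite{whitney} and Thomassen's version of it for directed cycles~\cite{thomassen}. Whitney's operations need not preserve input-output equations, and we give a direct argument. For ({\bf Q2}), we begin with moments of Taylor coefficients, as in~\cite{JJCE}, and extract the model from their growth.

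Section~\ref{sec:background} contains the background. Section~\ref{sec:results} states and proves the results, and Section~\ref{sec:discussion} discusses what remains open.

\section{Background}\label{sec:background}
This section recalls models and their input-output equations (Sections~\ref{sec:models}--\ref{sec:io}), and then defines symmetries and populations (Sections~\ref{sec:symmetry}--\ref{sec:pop}).

\subsection{Linear compartmental models}\label{sec:models}
A {\bf linear compartmental model} $\M=(G,\In,\Out,\Leak)$ consists of a directed graph $G$ on $n\geq2$ {\bf compartments}, together with sets of input, output, and leak compartments. The graph has no loops or parallel edges, but $2$-cycles are allowed. The sets $\In$ and $\Out$ are nonempty, and their elements are numbered. When we compare two models, their inputs and outputs are matched by number.

Let $\cE$ be the set of edges and leaks. Each $e\in\cE$ carries a rate $k_e$, and we call $e$ itself a {\bf parameter}. The {\bf tail} of $e$ is the compartment that it drains, and the {\bf head} of an edge is the compartment that it fills. In examples, the rate of $u\to v$ is written $k_{vu}$. Let $\mathbf e_v$ denote the standard basis vectors of $\R^n$. Put $B_e=(\mathbf e_u-\mathbf e_v)\mathbf e_u^{T}$ if $e$ is the edge $u\to v$, and $B_e=\mathbf e_u\mathbf e_u^T$ if $e$ is a leak at $u$. Each $B_e$ is idempotent of rank one. The {\bf compartmental matrix} is
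\[
A~=~-\sum_{e\in\cE}k_eB_e~.
\]
The model is the system $x'=Ax+\sum_{i\in\In}u_i\mathbf e_i$, with outputs $y_o=x_o$ for $o\in\Out$.

\begin{definition}
A model is {\bf strongly connected} if $G$ is. It is {\bf admissible} if every compartment is reachable from some input and has a directed path to every output. The {\bf closed graph} $G^+$ is obtained from $G$ by adding a vertex $\omega$, an edge $\omega\to i$ for each input $i$, and an edge $o\to\omega$ for each output $o$.
\end{definition}

Strongly connected models are admissible, and the closed graph of an admissible model is strongly connected.

\subsection{Input-output equations}\label{sec:io}
Let $P(s)=\det(sI-A)$, and let $Q_{oi}(s)$ be the $(o,i)$ entry of the adjugate of $sI-A$. The {\bf input-output equations} are~\cite[Theorem~2]{MSE}
\[
P(d/dt)\,y_o~=~\sum_{i\in\In}Q_{oi}(d/dt)\,u_i\qquad\text{for } o\in\Out~.
\]
We regard directed paths and directed cycles, which are always simple, as sets of edges. A {\bf forest} is a subset of $\cE$ whose elements have distinct tails and which contains no directed cycle. A {\bf route} is a directed path from an input $i$ to an output $o$; it is empty if $i=o$. We write $k^F=\prod_{e\in F}k_e$. The next result is~\cite[Theorem~3.1]{BGMSS}, with the sign corrected as in~\cite{CMSTW}.

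\begin{proposition}[Forest formula~\cite{BGMSS}]\label{prop:forest}
We have
\[
P=\sum_{F}k^Fs^{n-|F|}\qquad\text{and}\qquad Q_{oi}=\sum_{F}k^Fs^{n-1-|F|}~.
\]
The first sum is over all forests. The second is over the forests that contain a route from $i$ to $o$ and contain no parameter with tail $o$.
\end{proposition}

We will use the following consequences.
\begin{itemize}
\item The coefficient of $s^{n-1}$ in $P$ is $\sum_ek_e$.
\item $P$ determines the minimal non-forests. These are the pairs with a common tail and the directed cycles.
\item The minimal sets that appear in $Q_{oi}$ are the routes from $i$ to $o$.
\item In an admissible model, every tree in $G$ directed toward $o$ extends to a spanning tree directed toward $o$, and each such spanning tree appears in every $Q_{oi}$.
\end{itemize}

\begin{example}\label{ex:running}
Consider the model with edges $1\to2\rightleftarrows3\to1$, no leaks, and $\In=\Out=\{1\}$. Then
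\begin{align*}
P&=s^3+(k_{21}+k_{32}+k_{23}+k_{13})s^2+\big(k_{21}(k_{32}+k_{23}+k_{13})+k_{32}k_{13}\big)s~,\\
Q_{11}&=s^2+(k_{32}+k_{23}+k_{13})s+k_{32}k_{13}~.
\end{align*}
Both polynomials are invariant under exchanging $k_{32}$ and $k_{13}$, although the graph has no nontrivial automorphism.
\end{example}

\subsection{Identifiability and symmetry}\label{sec:symmetry}
The {\bf fiber} of $k\in\R^{\cE}$ is the set of rate vectors that give the same input-output equations as $k$. A model is {\bf generically locally identifiable} if almost every $k$ has a finite fiber. Following~\cite{CMSTW}, a parameter $e$ is {\bf generically globally identifiable} if $k_e$ takes one value on the fiber of almost every $k$. If not, it is {\bf SLING} when $k_e$ takes finitely many values on the fiber of almost every $k$, and {\bf unidentifiable} otherwise.

\begin{definition}
Let $\M$ and $\M'$ be models with parameter sets $\cE$ and $\cE'$.
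\begin{enumerate}
\item A {\bf smooth equivalence} is a bijection $\Phi:\R_{\geq0}^{\cE}\to\R_{\geq0}^{\cE'}$ such that $\Phi$ and $\Phi^{-1}$ are $C^1$ up to the boundary and, for every $k$, the equations of $\M'$ at $\Phi(k)$ are those of $\M$ at $k$.
\item The models are {\bf permutation indistinguishable}~\cite{BM} if their equations agree under some bijection $\cE\to\cE'$.
\item The {\bf symmetry group} $\Sym(\M)$ consists of the permutations of $\cE$ that preserve the equations of $\M$.
\end{enumerate}
\end{definition}

An {\bf automorphism} of $\M$ is an automorphism of $G$ that preserves $\Leak$ and fixes each input and each output. It induces an element of $\Sym(\M)$.

\subsection{Populations}\label{sec:pop}
A {\bf population} on $\M$ is a random rate vector $k$ such that $\log k$ is Gaussian, with mean $\mu$ and positive definite covariance matrix $\Sigma$. Its {\bf mean responses} are the functions
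\[
\bar y_{oi}(t)~=~\E\big[(e^{tA})_{oi}\big]\qquad\text{for } i\in\In,~o\in\Out~.
\]
Thus, $\bar y_{oi}(t)$ is the average amount in $o$ at time $t$ after a unit dose in $i$. It can be estimated from pooled samples, or from one unbiased measurement per individual.

For $\theta\in\R^{\cE}$, we have $\E[k^\theta]=\exp(\theta\cdot\mu+\frac12\theta^T\Sigma\theta)$. Multiplying the density of the population by $k^\theta/\E[k^\theta]$ gives the population $(\mu+\Sigma\theta,\Sigma)$.

\begin{definition}\label{def:generic}
A population $(\mu,\Sigma)$ is {\bf generic} if:
\begin{enumerate}[label=(G\arabic*)]
\item $\pi\mu-\mu\notin\Sigma\,\Z^{\cE}$ for every nontrivial permutation $\pi$ of $\cE$ that preserves $\Sigma$, and
\item $\E[k^\theta]\neq1$ for every nonzero $\theta\in\Z^{\cE}$.
\end{enumerate}
\end{definition}

For {\em every} $\Sigma$, including diagonal and scalar matrices, the excluded vectors $\mu$ lie in a countable union of proper affine subspaces.

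\section{Results}\label{sec:results}
We first define the two operations. In both, each parameter keeps its label as it moves.

\begin{definition}[Swap]\label{def:swap}
Suppose that the vertices of a strongly connected directed graph are partitioned into sets $S_0,S_1,S_2$. Suppose also that there are vertices $x_j\in S_j$ such that every edge leaving $S_j$ has head $x_{j+1}$ (indices modulo $3$). The corresponding {\bf swap} redirects every edge leaving $S_j$ to $x_{j-1}$.

A {\bf swap of an admissible model} is a swap of $G^+$ in which no $x_j$ is $\omega$. The leaks and outputs stay in place, and the new inputs are the heads of the edges out of $\omega$.
\end{definition}

We say that a set $U$ of compartments is {\bf entered only at} $v$ if every edge of $G^+$ that enters $U$ has head $v$.

\begin{definition}[Reversal]\label{def:reversal}
Let $U=\{v_1,\dots,v_r\}$, where $r\geq2$. For $1\leq j<r$, let {\bf position} $2j-1$ be the edge $v_j\to v_{j+1}$, and let position $2j$ be the edge $v_{j+1}\to v_j$. Let position $2r-1$ be one further parameter with tail $v_r$. Suppose that no other parameter has its tail in $U$, and that one of the following holds.
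\begin{enumerate}
\item ({\em Transit segment.}) All positions are filled, and position $2r-1$ is an edge leaving $U$. The set $U$ contains no output and is entered only at $v_1$.
\item ({\em Terminal segment.}) Position $2r-1$ is a leak, $v_1$ is the only output, and $U$ is entered only at $v_r$. All positions are filled, except that one of the positions $1$ and $2r-1$ may be vacant.
\end{enumerate}
The corresponding {\bf reversal} moves the parameter (or vacancy) in position $a$ to position $2r-a$, for every $a$.
\end{definition}

\begin{example}[Example~\ref{ex:running}, continued]
The exchange of $k_{32}$ and $k_{13}$ is the reversal of the transit segment $\{2,3\}$. In a directed-path model, moving a leak as in~\cite[Theorem~4.2]{BM} is achieved by swaps. Trading a leak for a terminal $2$-cycle, as in~\cite[Theorem~4.4]{BM}, is the reversal of a terminal segment with $r=2$ and a vacancy. Reversals also reflect a classical fact: the passage time through a birth-death chain depends only on the eigenvalues of the chain~\cite{keilson}.
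\end{example}

Our two main results are as follows.

\begin{theorem}[Classification of symmetries]\label{thm:sym}
For admissible models $\M$ and $\M'$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item there is a smooth equivalence from $\M$ to $\M'$;
\item $\M$ and $\M'$ are permutation indistinguishable;
\item $\M'$ is obtained from $\M$ by swaps, reversals, and renaming compartments.
\end{enumerate}
More precisely, a bijection $\cE\to\cE'$ preserves the input-output equations if and only if it is induced by a sequence as in~(c). If $\M$ is generically locally identifiable, then every smooth equivalence is the permutation of coordinates given by such a bijection.
\end{theorem}

\begin{theorem}[Identifiability from the mean response]\label{thm:pop}
Let $\M$ and $\M'$ be strongly connected models, of any sizes, with populations $(\mu,\Sigma)$ and $(\mu',\Sigma')$. Suppose that their mean responses agree on a nonempty open interval of positive times.
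\begin{enumerate}
\item Under some bijection $\cE\to\cE'$, we have $\Sigma'=\Sigma$ and $\mu'-\mu\in\Sigma\,\{-1,0,1\}^{\cE}$.
\item If $(\mu,\Sigma)$ is generic, then $\M'$ is obtained from $\M$ by swaps, reversals, and renaming compartments, in such a way that $(\mu,\Sigma)$ is carried to $(\mu',\Sigma')$.
\end{enumerate}
\end{theorem}

In part~(2), the competing population need not be generic. The conclusion of that part cannot be strengthened, because the operations preserve the response of every individual.

We prove Theorem~\ref{thm:sym} in Sections~\ref{sec:prelim}--\ref{sec:heads} and Theorem~\ref{thm:pop} in Sections~\ref{sec:moments}--\ref{sec:mean}.

\subsection{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:moves}
A swap of a graph preserves tails, directed cycles, and strong connectivity. Swaps and reversals of an admissible model preserve admissibility and the input-output equations. Each operation is undone by one of the same kind.
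\end{lemma}

\begin{proof}
The last claim is clear from the definitions.

Consider a swap. A directed cycle inside one $S_j$ is unaffected. Any other directed cycle consists of three paths, where the $j$-th starts at $x_j$ and stays in $S_j$ until its last edge. After the swap, the same three paths form a cycle in the other order. The same argument applies to the inverse operation. Hence, the directed cycles and their vertex sets are unchanged, and so the graph remains strongly connected.

A swap of a model creates no loops or parallel edges. The routes correspond to the cycles through $\omega$, so the equations are preserved by Proposition~\ref{prop:forest}. A spanning tree directed toward $o$ is an acyclic choice of one edge at each compartment other than $o$. It therefore remains such a tree, and admissibility is preserved.

Next, consider a reversal, and let $Z$ be the set of parameters with tail in $U$. Admissibility is clearly preserved. The minimal non-forests that meet $Z$ are the pairs in consecutive positions and, for a transit segment, directed cycles that meet $Z$ in exactly the odd positions. So, the forests are preserved. For a transit segment, each route meets $Z$ in either no positions or exactly the odd positions, and no output lies in $U$. For a terminal segment, each set appearing in $Q_{oi}$ meets $Z$ in exactly the even positions, both before and after the reversal. In both cases, $Q_{oi}$ is preserved.
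\end{proof}

\begin{lemma}\label{lem:smooth}
If $\Phi$ is a smooth equivalence from $\M$ to $\M'$, then its derivative $\Phi_0$ at the origin is a permutation of coordinates that preserves the equations. If $\M$ is generically locally identifiable, then $\Phi=\Phi_0$.
\end{lemma}

\begin{proof}
The map $\Phi$ preserves the sum of the rates, so $\Phi(0)=0$. The coefficients of the equations are homogeneous. Hence, for all $\varepsilon>0$, the equations of $\M'$ at $\Phi(\varepsilon k)/\varepsilon$ are those of $\M$ at $k$. Letting $\varepsilon\to0$, we see that $\Phi_0$ preserves the equations.

The linear map $\Phi_0$ and its inverse both preserve the nonnegative orthant. So, $\Phi_0$ is a permutation matrix times a positive diagonal matrix. It preserves the sum of the rates, so the diagonal factor is the identity.

If $k\geq 0$ has a finite fiber, then $\varepsilon\mapsto\Phi_0^{-1}\Phi(\varepsilon k)/\varepsilon$ is a continuous path in that fiber which tends to $k$ as $\varepsilon\to0$. The path is constant, so $\Phi(k)=\Phi_0k$. In the identifiable case, such $k$ are dense.
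\end{proof}

\subsection{Recovering the tails}\label{sec:tails}
The polynomial $P$ does not distinguish two parameters with a common tail from two parameters that form a $2$-cycle. We show that reversals account for all resulting ambiguity.

\begin{proposition}\label{prop:tails}
Let $\M$ and $\M'$ be admissible models with the same parameter set and the same equations. After applying reversals to the two models and renaming compartments, their closed graphs have the same vertices, edges, tails, and directed cycles, and their leaks have the same tails.
\end{proposition}

\begin{proof}
Let $\Xi$ be the graph on $\cE$ whose adjacent pairs are the two-element non-forests. It is the same for both models. In a given model, each adjacent pair is either a {\em fork} (a pair with a common tail) or an {\em exchange} (a $2$-cycle). A parameter lies in at most one exchange, and having a common tail is transitive. It follows that all pairs in a triangle of $\Xi$ are forks. It also follows that, of two overlapping adjacent pairs that do not lie in a common triangle, exactly one is an exchange.

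Suppose that some pair has different types in $\M$ and $\M'$. It lies in no triangle, so every adjacent pair overlapping it also changes type. Hence, all adjacent pairs in its connected component $Z$ of $\Xi$ change type. Each is an exchange in one of the models, so $Z$ is a path or an even cycle along which the types alternate. In $\M$, the set $Z$ consists of all parameters with tails in some set $U$ of compartments. Let $U'$ be the corresponding set in $\M'$. For an output $o$ of $\M$, let $o'$ be the matching output of $\M'$. We claim that $U$ or $U'$ is a segment as in Definition~\ref{def:reversal}.

First, suppose that $Z$ is a cycle. Then $U$ is a bidirected cycle that no edge leaves, so it contains every output $o$. The elements of $Z$ that are absent from $Q_{oi}$ are exactly the two edges out of $o$. These form a fork in $\M$ and, by the same argument, in $\M'$. This is a contradiction.

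So, $Z$ is a path $z_1,\dots,z_l$. We may assume that $\{z_1,z_2\}$ is an exchange in $\M$: reverse the numbering if $l$ is odd, and interchange the models if $l$ is even. Then $U=\{v_1,\dots,v_r\}$ with $z_a$ in position $a$, and $l$ is $2r-1$ or $2r-2$. In $\M'$, let $u_j$ be the tail of $z_{2j-1}$ (and of $z_{2j}$, when it exists). The $u_j$ form a bidirected path. The only parameters that can leave this path are $z_1$ and, when $l$ is even, $z_l$.

\smallskip
{\em Case 1: $l$ is odd and $U$ contains an output $o$.}
Direct the path $v_1,\dots,v_r$ toward $o$, and extend it to a spanning tree. This tree appears in $Q_{oi}$ and has $n-1$ elements. So, in $\M'$, it contains a parameter at every compartment other than $o'$. It omits $z_l$, the only parameter at $u_r$. Thus $o'=u_r$. Applying the same argument to $\M'$ gives $o=v_1$. Also, $z_l$ is absent from every $Q_{oi}$, because its tail in $\M'$ is $o'$.

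Suppose that $z_l$ is an edge of $\M$. Follow it, and continue along a directed path until the first return to $U$, say at $v_a$. If $a=1$, then $z_l$ lies on a path to $o$ and so appears in $Q_{oi}$, a contradiction. If $a>1$, then $z_l$ lies on a directed cycle that avoids $z_1$. This cycle has length at least $3$, since $z_l$ lies in no exchange of $\M$. It is therefore also a directed cycle of $\M'$. But there, every cycle of length at least $3$ that meets $Z$ contains $z_1$. Hence, $z_l$ is a leak.

Now no edge leaves $U$. So, all outputs lie in $U$, and by the above, $v_1$ is the only one. If $U$ were entered at $v_a$ with $a<r$, then some route would avoid $v_r$. Adding $z_l$ to that route would give a set that appears in some $Q_{oi}$, a contradiction. So, $U$ is a terminal segment.

\smallskip
{\em Case 2: $l$ is odd and $U$ contains no output.}
Then $z_l$ is an edge leaving $U$. By Case~1 with the models interchanged, $U'$ contains no output either. Take an edge of $G^+$ that enters $U$ at $v_a$. It lies on a directed cycle of $G^+$, and this cycle meets $Z$ in $\{z_{2a-1},z_{2a+1},\dots,z_l\}$. The cycle either comes from a route or is a cycle of $G$ of length at least $3$. In both cases it has the same description in $\M'$, so it contains $z_1$. Hence $a=1$, and $U$ is a transit segment.

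\smallskip
{\em Case 3: $l$ is even.}
No edge leaves $U$, so all outputs lie in $U$. Let $o=v_j$ be one of them. A spanning tree directed toward $o$ contains $r-1$ elements of $Z$. In $\M'$, these have distinct tails, none of which is $o'$. As $|U'|=r-1$, we get $o'\notin U'$.

Let $R$ be a route from an input $i$ to $o$, and suppose that $j<r$. Then $z_{2j-1}$ has tail $o$ in $\M$, so it is absent from $Q_{oi}$. In $\M'$, the route $R$ must pass through $u_j$, since otherwise $R\cup\{z_{2j-1}\}$ would appear in $Q_{oi}$. Thus $z_{2j}\in R$. Similarly, if $j>1$, then $z_{2j-3}\in R$. In $\M$, both of these edges have head $o$, so $R$ cannot contain both. Hence $j\in\{1,r\}$, and after reversing the numbering we may take $j=1$.

Every route to $o$ therefore meets $Z$ in $\{z_2,z_4,\dots,z_{2a-2}\}$, where $a\geq 2$ and $v_a$ is its first compartment in $U$. In $\M'$ the route has to leave $U'$, so it contains $z_l$, that is, $a=r$. Since no edge leaves $U$, every compartment at which $U$ is entered is the first compartment in $U$ of some route to $o$. So, $U$ is entered only at $v_r$. This holds for each output and the end opposite to it, so there is just one output. Thus, $U$ is a terminal segment whose last position is vacant.

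\smallskip
This proves the claim. The reversal of the segment changes the type of every adjacent pair in $Z$, and of no other pair. After finitely many reversals, the two models have the same forks, and so they partition $\cE$ by tails in the same way.

An output $o$ is the unique compartment none of whose parameters appears in $Q_{oi}$. In particular, a compartment with no parameters must be the sole output. We can therefore rename the compartments so that the tails and outputs agree. The $2$-cycles now agree. The longer cycles of $G$ agree because they are the minimal non-forests of size at least $3$. The cycles through $\omega$ agree because the routes do. Finally, a parameter is an edge exactly when it lies on one of these cycles.
\end{proof}

\subsection{Recovering the heads}\label{sec:heads}
The next result concerns only directed graphs.

\begin{proposition}\label{prop:heads}
Let $D$ and $D'$ be strongly connected loopless directed graphs with the same vertices, edges, tails, and directed cycles. Then $D'$ is obtained from $D$ by swaps, none of which redirects an edge that has the same head in $D$ and $D'$.
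\end{proposition}

\begin{proof}
Call an edge {\em wrong} if its heads in $D$ and $D'$ differ, and assume that there is a wrong edge. By induction and Lemma~\ref{lem:moves}, it suffices to find a sequence of swaps that redirects only wrong edges and corrects at least one.

\smallskip
{\em Step 1: A minimal twisted arc.}
Let $C$ be a directed cycle that contains a wrong edge. Its vertex set $V(C)$ is the same in both graphs, and it carries two different successor maps, $\sigma$ and $\sigma'$. A {\em common arc} is a nonempty proper subset of $V(C)$ that is consecutive for both $\sigma$ and $\sigma'$. A common arc carries two linear orders, and we call it {\em twisted} if they differ. The complement of one vertex is twisted.

Let $J$ be a minimal twisted arc. Its first vertices in the two orders, $x$ and $x'$, are different, since otherwise we could delete that vertex. Likewise, its two last vertices are different.

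Cut $J$ at the wrong edges of $C$ into {\em runs} $J_1,\dots,J_r$, listed in $\sigma$-order. Then $r\geq2$. Let $x_j$ and $l_j$ be the first and last vertices of $J_j$, and put $x_{r+1}=\sigma(l_r)$. Thus, $x_1=x$ and $\sigma(l_j)=x_{j+1}\neq\sigma'(l_j)$ for all $j$.

\smallskip
{\em Step 2: Chords.}
A {\em chord} is a nonempty directed path in $D$ from some $p\in V(C)$ to some $q\in V(C)$, with no interior vertex on $C$. We allow $p=q$, and the edges of $C$ count as chords. Let $[q,p]$ be the set of vertices on the $\sigma$-arc from $q$ to $p$.

The chord and this arc form a directed cycle of $D$, and hence of $D'$. So, $\sigma'$ maps $[q,p]\smallsetminus\{p\}$ into $[q,p]$. That is, $[q,p]$ is also a $\sigma'$-arc that ends at $p$. Let $q'$ be its first vertex for $\sigma'$. In $D'$, the edges of the chord form a path from $p$ to $q'$ with the same interior vertices. In particular, if $q\neq q'$, then the last edge of the chord is wrong. We claim:
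\begin{enumerate}[label=(\roman*)]
\item If $p\in J_j$, then either $q=q'\in J_j$ or $(q,q')=(\sigma(l_j),\sigma'(l_j))$.
\item If $p\notin J$, then $q\in J$ only if $q=x$, and $q'\in J$ only if $q'=x'$.
\end{enumerate}

For~(i), fix $c\in V(C)\smallsetminus J$, and work in the two linear orders on $V(C)\smallsetminus\{c\}$. One of the sets $[q,p]$ and $\{p\}\cup(V(C)\smallsetminus[q,p])$ avoids $c$. Call it $I$. It is a common arc in which $p$ is last in both orders or first in both orders. The same is true of $I\cap J$. Hence $I\cap J\neq J$, and so $I\cap J$ is not twisted.

If $I\not\subseteq J$, then $I\cap J$ reaches the same end of $J$ in both orders. That end vertex would be the same in both orders, which is false. So, $I$ is an untwisted arc in $J$, and therefore $I\subseteq J_j$. If $I=[q,p]$, then $q=q'\in J_j$. Otherwise, $(q,q')=(\sigma(l),\sigma'(l))$ for the last vertex $l$ of $I$, and~(i) follows.

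For~(ii), order $V(C)$ in both ways with $p$ last. Then $[q,p]$ is a final interval in both orders. If it split $J$ into two nonempty pieces, these would be untwisted common arcs in the same relative order, and $J$ would not be twisted. This proves~(ii).

The pairs $(q,q')$ allowed by~(i) are different for different $j$. None of them is allowed by~(ii). Indeed, $x\neq x'$ excludes $q=q'\in J$. Moreover, $\sigma(l_j)\neq x$ and $\sigma'(l_j)\neq x'$, while at least one of $\sigma(l_j),\sigma'(l_j)$ lies in $J$. Writing $J_0=V(C)\smallsetminus J$, we conclude:
\begin{equation}\label{eq:determines}
\text{the pair $(q,q')$ determines which of $J_0,J_1,\dots,J_r$ contains $p$.}
\end{equation}

\smallskip
{\em Step 3: Extending the partition.}
Say that $p\in V(C)$ {\em feeds} $v\notin V(C)$ if $D$ has a path from $p$ to $v$ that meets $C$ only at $p$. Every vertex off $C$ is fed by some vertex. We claim that if $p_1$ and $p_2$ both feed $v$, then they lie in the same $J_j$.

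By moving $v$ forward along a path to $C$, we may assume that $v$ has an edge to a vertex $q$ of $C$. Take a chord from $p_1$ that ends with this edge. Take a second chord that runs from $p_2$ toward $v$ until it meets an interior vertex of the first chord, and then follows the first chord. The two chords use the same outgoing edge at each common interior vertex. So, in $D'$, the two corresponding paths coincide from $v$ onward, and they end at the same vertex $q'$. The claim follows from~\eqref{eq:determines}.

Let $S_j$ consist of $J_j$ and the vertices that it feeds. The sets $S_0,\dots,S_r$ partition the vertices. An edge that leaves $S_j$ has its head on $C$, and so it is the last edge of a chord that starts in $J_j$. By~(i) and~(ii), its head is $x_{j+1}$ and the chord has $q\neq q'$. So, this edge is wrong.

\smallskip
{\em Step 4: Sorting.}
The parts form a ring $S_0\to S_1\to\dots\to S_r\to S_0$, and each is entered at one vertex. Two consecutive parts among $S_1,\dots,S_r$ can be transposed by a swap, whose third set is the union of the other parts. The result is again such a ring. We can therefore put $S_1,\dots,S_r$ into the order in which $\sigma'$ visits the runs of $J$. Only edges between parts are redirected, and all of those were wrong. For each run $J_j$ other than the one that $\sigma'$ visits last, the edge of $C$ out of $l_j$ is now correct.
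\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Lemma~\ref{lem:moves} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Lemma~\ref{lem:smooth} gives (a)$\Rightarrow$(b) and the last assertion.

Given a bijection that preserves the equations, use it to identify $\cE$ with $\cE'$. Apply Proposition~\ref{prop:tails}, and then apply Proposition~\ref{prop:heads} to the closed graphs. The edges $o\to\omega$ are never redirected. In a swap, each $x_j$ is the head of a redirected edge, so no $x_j$ is ever $\omega$. Thus, these are swaps of models. Since all operations can be undone, the bijection is induced by a sequence as in~(c).
\end{proof}

\subsection{Log-normal moments}\label{sec:moments}
A high moment of a sum of log-normal variables is dominated by the summands with the largest log-variance. The next two lemmas turn this observation into exact identities. They use the formula
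\begin{equation}\label{eq:gauss}
\E\, e^{W+aL}~=~e^{a^2\Var(L)/2}\;e^{a(\E L+\Cov(L,W))}\;\E\, e^{W}
\end{equation}
for jointly Gaussian $W$ and $L$ and real $a$.

\begin{lemma}[Separation]\label{lem:sep}
Let $\nu\geq0$, and let $j$ range over a finite set. For each $j$, let $W_j,L_{j1},\dots,L_{jr_j}$ be jointly Gaussian, with $\Var L_{jl}\leq\nu$ and with $L_{jl}-L_{jl'}$ nonconstant for $l\neq l'$. Call $(j,l)$ {\em top} if $\Var L_{jl}=\nu$.

For large $N$, let $f_{j,N}$ be a homogeneous polynomial in $x_1,\dots,x_{r_j}$ of degree $N-d_j$, whose coefficients have absolute sum at most $C^N$. Here $d_j\geq0$ and $C$ are fixed. For each top $(j,l)$ and each exponent vector $\beta$ in the variables other than $x_l$, assume that the coefficient of $x_l^{N-d_j-|\beta|}x^\beta$ equals $\varepsilon_{jl}^N\,\kappa_{jl\beta}(N)$ for large $N$, where $\varepsilon_{jl}=\pm1$ and $\kappa_{jl\beta}$ is a polynomial. Put
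\[
W_{jl\beta}=W_j-d_jL_{jl}+\sum_{l'\neq l}\beta_{l'}(L_{jl'}-L_{jl})~,\qquad
\eta_{jl\beta}=\E L_{jl}+\Cov(L_{jl},W_{jl\beta})~.
\]
Suppose that $\sum_j\E\big[e^{W_j}f_{j,N}(e^{L_{j1}},\dots,e^{L_{jr_j}})\big]=0$ for all large $N$. Then, for each sign $\varepsilon$ and each real $\eta$, the finite sum
\[
\sum_{(j,l)\text{ top},\ \varepsilon_{jl}=\varepsilon,\ \eta_{jl\beta}=\eta}\kappa_{jl\beta}\cdot\E\, e^{W_{jl\beta}}
\]
is the zero polynomial.
\end{lemma}

\begin{proof}
We have $\nu-\Cov(L_{jl},L_{jl'})\geq\frac12\Var(L_{jl}-L_{jl'})$. So, there is $\delta>0$ such that $\nu-\Cov(L_{jl},L_{jl'})\geq\delta$ unless $l=l'$ and $(j,l)$ is top. It follows that $\eta_{jl\beta}\leq C_0-\delta|\beta|$ for a constant $C_0$, which shows that the sum is finite.

For an exponent vector $\alpha$ of $f_{j,N}$, let $\alpha_*$ be its largest entry at a top index, or $0$ if there is no such index. Then
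\[
|\alpha|^2\nu-\Var\Big(\sum_l\alpha_lL_{jl}\Big)~\geq~\delta\Big(|\alpha|^2-\sum_{l\text{ top}}\alpha_l^2\Big)~\geq~\delta\,|\alpha|\,(|\alpha|-\alpha_*)~.
\]
Fix $B$. The monomials with $|\alpha|-\alpha_*\geq B$ therefore contribute $O\big(C_1^Ne^{N^2\nu/2-\delta BN/2}\big)$, where $C_1$ does not depend on $B$. For large $N$, the other monomials are indexed by the triples $(j,l,\beta)$ with $(j,l)$ top and $|\beta|<B$. By~\eqref{eq:gauss},
\[
\sum_{|\beta|<B}\kappa_{jl\beta}(N)\;\E\, e^{W_{jl\beta}}\;(\varepsilon_{jl}e^{\eta_{jl\beta}})^N~=~O\big((C_1e^{-\delta B/2})^N\big)~.
\]
If a finite sum $\sum_z\kappa_z(N)z^N$ with polynomial coefficients is $O(c^N)$, then $\kappa_z=0$ whenever $|z|>c$, because its generating function has no pole of modulus less than $1/c$. Given $\eta$, take $B$ so large that $C_1e^{-\delta B/2}<e^\eta$ and $C_0-\delta B<\eta$.
\end{proof}

A {\bf random series} is a formal sum of {\bf terms} $\varepsilon T^xe^L$. Here $T$ is an indeterminate, $\varepsilon=\pm1$, $x$ is real, and the variables $L$ are jointly Gaussian. We require that only finitely many terms have exponent $x$ below any given bound. Expectations are taken coefficient by coefficient. The series is {\bf reduced} if $L-L'$ is nonconstant for any two distinct terms.

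\begin{lemma}[Removing a term]\label{lem:peel}
Let $(g_j,u_j)$ be finitely many pairs of random series, with the variables in each pair jointly Gaussian. Assume that the $u_j$ are reduced and not all zero. Among all terms of all $u_j$, keep those with the least exponent of $T$. Among these, keep those with the largest $\Var L$. Among these, keep those with one fixed sign that occurs. Call the remaining terms {\em selected}.

If $\sum_j\E[g_ju_j^N]=0$ for all integers $N\geq0$, then
\[
\sum_j\ \sum_{\substack{\tau=\varepsilon T^xe^L\\ \text{a selected term of }u_j}}\E\big[g_j\,e^{aL}\,(u_j-\tau)^b\big]~=~0
\]
for all real $a$ and all integers $b\geq0$.
\end{lemma}

\begin{proof}
After dividing every $u_j$ by the same power of $T$, we may assume that the least exponent is $0$. Let $\nu$ and $\varepsilon$ be the variance and sign of the selected terms. Write $u_j=\ell_j+u_j^+$, where $\ell_j$ is the sum of the terms with exponent $0$.

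Fix $x$, and let $[T^x]$ denote the coefficient of $T^x$. Then
\[
[T^x]\,g_ju_j^N~=~\sum_d\binom Nd\,\ell_j^{N-d}\;[T^x]\,g_j(u_j^+)^d~,
\]
where $d$ ranges over a finite set that does not depend on $N$. Indices with $\ell_j=0$ contribute nothing for large $N$. Expand each last factor as a finite sum of variables $\pm e^W$. Lemma~\ref{lem:sep} then applies, with polynomials of the form $\pm\binom Nd(\sum_l\varepsilon_lx_l)^{N-d}$.

The monomials that the lemma attaches to a selected term $\tau=\varepsilon e^L$ are those of the expansion
\[
\sum_b\binom Nb\,\tau^{N-b}\;[T^x]\,g_j(u_j-\tau)^b~.
\]
A summand $\pm e^Y$ of $[T^x]\,g_j(u_j-\tau)^b$ thus contributes $\pm\varepsilon^b\binom Nb\,\E\, e^{Y-bL}$, at the value $\eta=\E L+\Cov(L,Y-bL)$. The polynomials $\binom Nb$ are linearly independent. So, for each $b$ and $\eta$, we have $\sum\pm\E\, e^{Y-bL}=0$. Multiplying by $\exp\big((a+b)\eta+(a+b)^2\nu/2\big)$ and using~\eqref{eq:gauss} gives $\sum\pm\E\, e^{Y+aL}=0$. Now sum over $\eta$.
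\end{proof}

\subsection{Identifiability from the mean response}\label{sec:mean}
For a strongly connected model, let $P_0=P$ if there is a leak, and let $P_0=P/s$ otherwise. By Proposition~\ref{prop:forest}, $P_0$ is a monic polynomial in $s$ with $P_0(0)\neq0$, and its second coefficient is $\sum_ek_e$.

\begin{lemma}\label{lem:irred}
For a strongly connected model, $P_0$ is irreducible over the field generated over $\R$ by all rational powers of the rates. The same holds after one rate is set to $1$.
\end{lemma}

\begin{proof}
The second claim follows from the first by homogeneity. Put $k_e=x_e^q$ for a positive integer $q$, and suppose that $P_0=F_1F_2$ with monic factors of positive degree in $s$. By Gauss's lemma, $F_1,F_2\in\R[x][s]$.

When all variables but $x_e$ are set to zero, $P_0$ becomes a power of $s$ times $s+x_e^q$. Hence, one factor has degree at least $q$ in $x_e$. Since $P_0$ has degree $q$ in $x_e$, the other factor does not involve $x_e$. This partitions $\cE$ into the sets $\cE_1$ and $\cE_2$ of variables of $F_1$ and $F_2$. Both sets are nonempty, because a factor with no variables would be a power of $s$.

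Setting the variables of one factor to zero shows that the other is the generating polynomial of the forests in its part. So, the union of a forest in $\cE_1$ and a forest in $\cE_2$ is a forest. Therefore, parameters with a common tail lie in the same part, and so do the edges of any directed cycle. By strong connectivity, all parameters lie in one part, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
Fix one input $i$ and one output $o$, and write $Q=Q_{oi}$. Let $K=-A$ and $h_N=(K^N)_{oi}$, so that
\[
Q/P~=~\sum_{N\geq0}(-1)^Nh_N\,s^{-N-1}~.
\]
Let $N_0$ be the least $N\geq1$ with $h_N\neq0$. Then $\pm h_{N_0}$ is a sum of distinct squarefree monomials, each with coefficient $1$. These monomials correspond to the parameters with tail $i$ if $i=o$, and to the shortest routes otherwise. We use primes for the corresponding objects of $\M'$.

\smallskip
{\em Step 1: Moments.}
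By a theorem of Dmitriev and Dynkin~\cite{DD}, every nonzero eigenvalue $\lambda$ of the negative of a Markov generator on $m$ states satisfies $|\arg\lambda|\leq\pi/2-\pi/m$. This applies to $K$ with $m=n+1$, after adding an absorbing state for the leaks. Hence, for $|\arg t|<\pi/(n+1)$, the eigenvalues of $tA$ have nonpositive real part. The Schur form then gives $\|e^{tA}\|\leq C_n(1+|t|\,\|A\|)^{n-1}$ (see~\cite{vanloan}).

All moments of the rates are finite, so $\bar y_{oi}$ is holomorphic in this sector. The two mean responses therefore agree for all $t>0$. Differentiating under the expectation and letting $t\to0$, we obtain
\begin{equation}\label{eq:moments}
\E\, h_N~=~\E\, h'_N\qquad\text{for all }N\geq0~.
\end{equation}

\smallskip
{\em Step 2: The fast eigenvalue.}
Fix $e\in\cE$, and put $w_f=k_f/k_e$ for $f\neq e$. The matrix $B=K/k_e=B_e+\sum_fw_fB_f$ reduces modulo $w$ to a rank-one idempotent. By Hensel's lemma, $B$ has a simple eigenvalue $\xi\in\R[[w]]$ with $\xi(0)=1$, and its spectral projector $\Pi$ has entries in $\R[[w]]$. Since $B(I-\Pi)$ vanishes at $w=0$, the matrices $B^N$ and $\xi^N\Pi$ agree in all degrees less than $N$.

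Put $\rho=\Pi_{oi}$, which is the residue of $Q/P$ at $s=-k_e\xi$. For $N>|\beta|$, the coefficient of $k_e^Nw^\beta$ in $h_N$ is
\[
[w^\beta]\,\rho\,\xi^N~=~\sum_{b\leq|\beta|}\binom Nb\,[w^\beta]\,\rho\,(\xi-1)^b~.
\]

The exponent vectors that occur in $\xi$ span $\R^{\cE\smallsetminus\{e\}}$. Otherwise, $\xi$ would be invariant under a nontrivial positive scaling of the $w_f$. By Lemma~\ref{lem:irred}, $P_0|_{k_e=1}$ is the minimal polynomial of $-\xi$, so it would be invariant too. But its second coefficient is $1+\sum_fw_f$.

Let $\nu$ be the largest variance of a log-rate in either population. Consider the parameters $e$ of either model whose log-rate has variance $\nu$. For each of them, put $\gamma_f=\nu-\Cov(\log k_e,\log k_f)>0$, write $T^\gamma w=(T^{\gamma_f}w_f)_f$, and define the random series
\[
g_e=\pm\,T^{-\E\log k_e}\,\rho(T^\gamma w)~,\qquad u_e=\xi(T^\gamma w)-1~.
\]
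The sign is $+$ for $\M$ and $-$ for $\M'$. Each $u_e$ is reduced, because the covariance matrices are positive definite.

Apply Lemma~\ref{lem:sep} to~\eqref{eq:moments}, with $W_j=0$ and with the log-rates as the $L_{jl}$. The value of $\eta$ attached to $(e,\beta)$ is $\E\log k_e-\gamma\cdot\beta$. So, the conclusion of the lemma says exactly that
\[
\sum_e\E[g_eu_e^b]=0\qquad\text{for all }b\geq0~.
\]

\smallskip
{\em Step 3: From expectations to functions.}
We apply Lemma~\ref{lem:peel} repeatedly, each time absorbing $e^{aL}$ into $g$. The selection does not depend on $a$. After $r$ rounds, we have a nonempty finite set of {\em branches} $j$. A branch consists of one of the models, a parameter $e$ as above, and distinct terms $\tau_l=\varepsilon_lT^{x_l}e^{L_{jl}}$ of $u_e$, for $1\leq l\leq r$. The signs $\varepsilon_l$ and the exponents $x_l$ are the same for all branches. Writing $g_j=g_e$ and $\tilde u_j=u_e-\tau_1-\dots-\tau_r$, we have
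\begin{equation}\label{eq:branches}
\sum_j\E\big[g_j\,e^{a\cdot L_j}\,\tilde u_j^{\,b}\big]=0\qquad\text{for all }a\in\R^r\text{ and }b\geq0~.
\end{equation}

Each $L_{jl}$ is a constant plus $\beta_{jl}\cdot\log w$, where $\beta_{jl}$ is an exponent vector of $\xi$ and $\gamma\cdot\beta_{jl}=x_l$. A branch always removes a term of least remaining exponent in $T$. By Step~2, we can therefore choose $r$ so that $\beta_{j1},\dots,\beta_{jr}$ span the whole space in every branch. (If all $\tilde u_j$ vanish at some round, we stop, and this property holds.) Then $\log w$ is an affine coordinate system on the support $\cA_j\subseteq\R^r$ of the Gaussian vector $L_j$.

Fix $b$ and a power of $T$. The $j$-th summand of~\eqref{eq:branches}, as a function of $a$, is the Laplace transform of a finite linear combination of Gaussian measures, all with the support and covariance of $L_j$. The Laplace transforms of distinct Gaussian measures are linearly independent, being exponentials of distinct polynomials with no constant term. So, we may restrict to the branches with one given support $\cA$ and one given covariance. For these branches,
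\[
\sum_jp_j\,g_j\,\tilde u_j^{\,b}=0\qquad\text{for all } b\geq0~,
\]
where $p_j$ is the density of $L_j$ on $\cA$.

This is an identity among series in $T$ whose coefficients are real-analytic functions of $z\in\cA$. Such series form an integral domain. By the Vandermonde determinant, we may restrict further to a nonempty class of branches that share the same series $\tilde u_j$, and then
\begin{equation}\label{eq:pointwise}
\sum_jp_j\,g_j~=~0~.
\end{equation}
The terms $\tau_l=\varepsilon_lT^{x_l}e^{z_l}$ are common to all branches. So, the branches in this class also share the series $\xi(T^\gamma w)$.

\smallskip
{\em Step 4: Matching the parameters.}
Take two branches in the class. The elements $T^{\gamma_f}w_f$ of either branch are algebraically independent over $\R$. Their rational powers generate over $\R$ the same field as the rational powers of the $T^{x_l}e^{z_l}$, because the $\beta_{jl}$ are integer vectors that span. So, this field is the same for both branches.

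Evaluate the polynomial $P_0$ of each branch at $k_e=1$ and $k_f=T^{\gamma_f}w_f$. By Lemma~\ref{lem:irred}, both results are irreducible over this field. They are monic and have the common root $-\xi(T^\gamma w)$, so they are equal. Now compare their second coefficients, $1+\sum_fT^{\gamma_f}w_f$. We obtain a bijection between the two parameter sets that matches the distinguished parameters $e$, the functions $w_f$ on $\cA$, and the numbers $\gamma_f$.

We use these bijections to identify the parameter sets of all branches in the class. The bijections also match the vectors $\beta_{jl}$. Hence, {\em two different branches from the same model differ by a nontrivial permutation of its parameters.}

All branches now have the same $P_0$. They also have the same covariance of $\log w$, the same $\Cov(\log k_e,\log w_f)=-\gamma_f$, and the same $\Var\log k_e=\nu$. So, their populations have a common covariance matrix, which we call $\Sigma_*$. Let $\mu_j$ be their mean vectors.

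\smallskip
{\em Step 5: Matching the equations.}
Fix a branch $0$ in the class. Each ratio $p_j/p_0$ equals $c_jw^{\theta_j}$ for a real vector $\theta_j$, where $1/c_j$ is the expectation of $w^{\theta_j}$ in branch $0$. Thus,~\eqref{eq:pointwise} reads
\[
\sum_j\pm\,c_j\,T^{\mu_{0,e}-\mu_{j,e}}\,w^{\theta_j}\,\rho_j(T^\gamma w)~=~0~.
\]
The exponents of $(T,w)$ in the $j$-th summand lie in one coset of the group $\{(\gamma\cdot\beta,\beta)\mid\beta\text{ integral}\}$. So, we may keep only the branches whose coset is the group itself, and branch $0$ is among them. For these branches, $\theta_j$ is integral and $\mu_{j,e}-\mu_{0,e}=-\gamma\cdot\theta_j$. Regard $\theta_j$ as an integer vector indexed by all parameters, so that $w^{\theta_j}=k^{\theta_j}$. Then
\begin{equation}\label{eq:tilt}
\mu_j=\mu_0+\Sigma_*\theta_j\qquad\text{and}\qquad\sum_j\pm\,c_j\,k^{\theta_j}\rho_j=0~.
\end{equation}

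The rational function $\sum_j\pm c_jk^{\theta_j}Q_j/P_j$ has denominator dividing $sP_0$ and vanishes at $s=\infty$. By~\eqref{eq:tilt}, it has no pole at the simple root $-k_e\xi$ of $P_0$. Since $P_0$ is irreducible, the function is a multiple of $1/s$. Finally, $c_jk^{\theta_j}$ is the ratio of the densities of the populations in branches $j$ and $0$. Writing $\varphi_j$ for these densities, we obtain
\begin{equation}\label{eq:final}
\sum_j\pm\,\varphi_j(k)\,h_{j,N}(k)~=~0\qquad\text{for all }N\geq1~.
\end{equation}

\smallskip
{\em Step 6: Conclusion.}
Take the least $N\geq1$ for which some summand of~\eqref{eq:final} is nonzero. The nonzero summands that come from one model all have the same sign. So, both models occur in~\eqref{eq:final}, and $N=N_0=N_0'$. After dividing by $\varphi_0$, a monomial $k^{\theta_j}k^F$ from a branch of $\M$ must cancel against a monomial $k^{\theta_{j'}}k^{F'}$ from a branch of $\M'$, where $k^F$ and $k^{F'}$ are squarefree. Hence, $\theta_{j'}-\theta_j$ has entries in $\{-1,0,1\}$. By~\eqref{eq:tilt}, this proves part~(1).

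Now let $(\mu,\Sigma)$ be generic. Label the parameters by means of a branch of $\M$. Then $\Sigma_*=\Sigma$, and every $\mu_j$ lies in $\mu+\Sigma\,\Z^{\cE}$. Two branches from the same model would differ by a nontrivial permutation $\pi$ that preserves $\Sigma$ and maps one point of $\mu+\Sigma\,\Z^{\cE}$ into this set. Then $\pi\mu-\mu\in\Sigma\,\Z^{\cE}$, contrary to~(G1).

So,~\eqref{eq:final} has exactly one branch from each model. It says that
\[
h_N~=~\frac{k^\theta}{\E[k^\theta]}\;h_N'\quad\text{for all }N\geq1~,\qquad\text{where }\mu'=\mu+\Sigma\theta\text{ and }\theta\in\Z^{\cE}~.
\]
Comparing coefficients at $N=N_0$ gives $\E[k^\theta]=1$, so $\theta=0$ by~(G2). Also, $h_0=h_0'$ by~\eqref{eq:moments}. Therefore $\mu'=\mu$ and $Q/P=Q'/P'$.

These fractions are in lowest terms. Indeed, the irreducible polynomial $P_0$ does not divide $Q$, since $h_{N_0}\neq0$, and $s$ does not divide $Q$, since a spanning tree appears in $Q$. So, $P=P'$ and $Q=Q'$.

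We have found such a bijection for each pair $(i,o)$. Any two of them differ by a permutation that preserves $(\mu,\Sigma)$, so they coincide by~(G1). This bijection preserves all of the input-output equations, and Theorem~\ref{thm:sym} now gives part~(2).
\end{proof}

\subsection{Individual parameters and bidirected models}
The first part of the next result extends the symmetry principle of~\cite{CMSTW}. The second part gives its converse for populations.

\begin{corollary}\label{cor:param}
Let $\M$ be strongly connected, and let $e\in\cE$.
\begin{enumerate}
\item If $\Sym(\M)$ moves $e$, then $e$ is SLING or unidentifiable.
\item The populations on $\M$ with the same mean responses as a given generic population form its orbit under $\Sym(\M)$. Hence, the mean responses determine the law of $k_e$, for almost every population, if and only if $\Sym(\M)$ fixes $e$.
\end{enumerate}
\end{corollary}

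\begin{proof}
The fiber of $k$ contains its orbit under $\Sym(\M)$, and almost every $k$ has distinct coordinates. This gives~(1). Part~(2) follows from Theorem~\ref{thm:pop} and Lemma~\ref{lem:moves}, because almost every $\mu$ has distinct coordinates.
\end{proof}

\begin{corollary}\label{cor:bidirected}
Let $\M$ be a model on a connected bidirected graph. Exclude the case in which $G$ is a path, with a single input at one end, a single output at the other end, and $\Leak\subseteq\In$. Then every admissible model that is smoothly equivalent to $\M$ is obtained from it by renaming compartments, and $\Sym(\M)$ is the automorphism group of $\M$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sym}, it suffices to show that $\M$ admits neither operation. In a swap, some edge of $G$ goes from $S_0$ to $S_1$. Its reverse leaves $S_1$ but does not have head $x_2$, which is not allowed. In a transit segment, the reverse of the last edge would enter $U$ at $v_r$. No edge leaves a terminal segment, so such a segment is all of $G$, and this is the excluded case.
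\end{proof}

\begin{example}[Example~\ref{ex:running}, continued]
For one individual, the rates $k_{32}$, $k_{23}$, and $k_{13}$ are unidentifiable. For a generic population, the mean response determines all $14$ free entries of $(\mu,\Sigma)$, up to exchanging $k_{32}$ and $k_{13}$.
\end{example}

\begin{example}[Mammillary models]\label{ex:mam}
As in~\cite{CMSTW}, let $\M_n(i,o)$ be the bidirected star with center $1$, input $i$, output $o$, and no leaks. Let $n\geq4$. By Corollary~\ref{cor:bidirected}, its symmetries are the permutations of the peripheral compartments other than $i$ and $o$.

The model $\M_n(1,2)$ is generically locally identifiable, and its parameter $k_{12}$ is SLING~\cite[Theorem~3.2]{CMSTW}. By Theorem~\ref{thm:sym}, no smooth self-equivalence of the model moves $k_{12}$. By Corollary~\ref{cor:param}, the ambiguity disappears for a generic population.

The model $\M_n(2,3)$ is unidentifiable~\cite{BGMSS}. Nevertheless, the mean response of a generic population determines the joint law of $k_{12},k_{21},k_{13},k_{31}$. It also determines the joint law of all rates up to permuting the compartments $4,\dots,n$.
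\end{example}

\begin{example}[Genericity is needed]
In $\M_n(2,3)$, we have $Q=k_{12}k_{31}\prod_{j\geq4}(s+k_{1j})$. Let $\pi$ be the permutation of the parameters that exchanges compartments $2$ and $3$, and let $k^\theta=k_{12}k_{31}/(k_{13}k_{21})$. The response at $k$ is $k^\theta$ times the response at $\pi k$. So, if $\E[k^\theta]=1$, then the image of $(\mu+\Sigma\theta,\Sigma)$ under $\pi$ has the same mean response as $(\mu,\Sigma)$. When the diagonal entries of $\Sigma$ are distinct, no symmetry relates these two populations. Thus, Theorem~\ref{thm:pop}(2) fails without~(G2).
\end{example}

\section{Discussion}\label{sec:discussion}
We have classified admissible linear compartmental models up to $C^1$ diffeomorphisms of the nonnegative rates (Theorem~\ref{thm:sym}). For strongly connected models with generic log-normal populations, the same classification describes exactly what the mean response leaves undetermined (Theorem~\ref{thm:pop}). In that setting, the status of each parameter is governed by two graph operations and by graph isomorphism.

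Our results do not classify the SLING parameters of a single individual. The parameter $k_{12}$ in Example~\ref{ex:mam} shows that some ambiguities are not given by any smooth map of the whole parameter space. Similarly, Theorem~\ref{thm:sym} does not decide indistinguishability in the broad sense, which asks only that two models produce the same set of equations. A natural next step is to classify the birational equivalences between models.

Theorem~\ref{thm:pop} is a structural result. Its proof uses moments of arbitrarily high order, and hence the exact log-normal form of the population. It gives no bound on the amount of data needed, and we expect recovery to become ill-conditioned as $\Sigma$ tends to zero. It would be useful to quantify this, and to treat populations in which only some of the rates vary. Finally, strong connectivity enters the proof mainly through Lemma~\ref{lem:irred}. Extending the theorem to models with an absorption compartment, where $P$ factors, would cover the usual models of oral dosing.

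\begin{thebibliography}{99}

\bibitem{BBOB}
J.~G. Borgqvist, A.~P. Browning, F.~Ohlsson, and R.~E. Baker.
Framing structural identifiability in terms of parameter symmetries.
arXiv:2410.03757, 2024.

\bibitem{BGPT}
C.~Bortner, J.~Gilliana, D.~Patel, and Z.~Tamras.
Graph-based proofs of indistinguishability of linear compartmental models.
arXiv:2412.01135, 2024.

\bibitem{BGMSS}
C.~Bortner, E.~Gross, N.~Meshkat, A.~Shiu, and S.~Sullivant.
Identifiability of linear compartmental tree models and a general formula for input-output equations.
{\em Adv. in Appl. Math.}, 146:102490, 2023.

\bibitem{BM}
C.~Bortner and N.~Meshkat.
Graph-based sufficient conditions for indistinguishability of linear compartmental models.
arXiv:2309.10861, 2023.

\bibitem{CMSTW}
K.~Clemens, J.~Martinez, A.~Shiu, M.~Thompson, and B.~Warren.
Parameter identifiability of linear-compartmental mammillary models.
arXiv:2506.21889, 2025.

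\bibitem{DD}
N.~Dmitriev and E.~Dynkin.
On characteristic roots of stochastic matrices.
{\em Izv. Akad. Nauk SSSR Ser. Mat.}, 10:167--184, 1946.

\bibitem{godfrey}
K.~Godfrey.
{\em Compartmental Models and Their Application}.
Academic Press, 1983.

\bibitem{GC}
K.~R. Godfrey and M.~J. Chapman.
Identifiability and indistinguishability of linear compartmental models.
{\em Math. Comput. Simulation}, 32:273--295, 1990.

\bibitem{JJCE}
D.~L.~I. Janz\'en, M.~Jirstrand, M.~J. Chappell, and N.~D. Evans.
Extending existing structural identifiability analysis methods to mixed-effects models.
{\em Math. Biosci.}, 295:1--10, 2018.

\bibitem{keilson}
J.~Keilson.
{\em Markov Chain Models: Rarity and Exponentiality}.
Springer, 1979.

\bibitem{LA}
M.~Lavielle and L.~Aarons.
What do we mean by identifiability in mixed effects models?
{\em J. Pharmacokinet. Pharmacodyn.}, 43:111--122, 2016.

\bibitem{survey}
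N.~Meshkat and A.~Shiu.
Structural identifiability of compartmental models: recent progress and future directions.
arXiv:2507.04496, 2025.

\bibitem{MSE}
N.~Meshkat, S.~Sullivant, and M.~Eisenberg.
Identifiability results for several classes of linear compartment models.
{\em Bull. Math. Biol.}, 77(8):1620--1651, 2015.

\bibitem{sling}
X.~Rey Barreiro and A.~F. Villaverde.
On the origins and rarity of locally but not globally identifiable parameters in biological modeling.
{\em IEEE Access}, 11:65457--65467, 2023.

\bibitem{thomassen}
C.~Thomassen.
Whitney's 2-switching theorem, cycle spaces, and arc mappings of directed graphs.
{\em J. Combin. Theory Ser. B}, 46:257--291, 1989.

\bibitem{vanloan}
C.~Van Loan.
The sensitivity of the matrix exponential.
{\em SIAM J. Numer. Anal.}, 14:971--981, 1977.

\bibitem{whitney}
H.~Whitney.
2-isomorphic graphs.
{\em Amer. J. Math.}, 55:245--254, 1933.

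\end{thebibliography}

\end{document}
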